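# Learning to Reason without Compiling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khardon and Roth showed that an agent that learns from its world can reason in cases where reasoning from a formula is intractable. Their exact algorithms require the world to have a short DNF or a short Horn approximation, and they restrict the queries. We show that, for worlds governed by short clauses, learning can replace compilation into any structured circuit language at a quasipolynomial cost.

Fix k, and let W be a k-CNF on n variables that is equivalent to some OBDD, SDD or structured DNNF of size s. We prove that every clause implied by W, however long, follows from the implied clauses of length O(log^{k−1} s) by inference that considers O(log^k(ns)) variables at a time. Hence an agent that receives only counterexamples can Learn to Reason about W exactly, for all CNF queries, with quasipolynomial time and mistake bounds. It never finds the circuit or its variable order. The same task from the formula alone is NP-hard under randomized reductions.

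The theorem extends to the k-CNF least upper bound of any world that has such a circuit. In that form, we show that the exponent must grow linearly with k. We also show that the theorem fails for unstructured DNNF.

**General Terms:** Algorithms, Theory

**Additional Key Words and Phrases:** Computational learning, knowledge compilation, least upper bounds, local consistency

## 1. Introduction

Imagine an apprentice in a workshop that builds machines to order. Each rule of the trade involves only a few parts. A customer, however, may specify hundreds of parts at once, and the apprentice must say whether the order can be completed. Even with the rule book this is an NP-hard question. An engineer who understands how the machine decomposes may be able to draw a compact diagram from which every answer can be read. The apprentice has no such diagram. She is merely shown a working machine whenever she wrongly rejects an order. Can she catch up with the engineer?

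The engineer's method is *knowledge compilation* [Selman and Kautz 1996; Darwiche and Marquis 2002]. Its standard targets include ordered binary decision diagrams (OBDDs) [Bryant 1986], sentential decision diagrams (SDDs) [Darwiche 2011], and their nondeterministic generalization, structured decomposable negation normal form (structured DNNF) [Pipatsrisawat and Darwiche 2008].

The apprentice's method is *Learning to Reason* [Khardon and Roth 1997], which was proposed as an alternative to compilation. Khardon and Roth proved that it succeeds for worlds with a short DNF or a short Horn least upper bound, and for suitably restricted queries. Compilation handles worlds whose DNF is exponentially large, and it supports every clausal query. This leaves a basic question about the reach of their proposal: if a world *can* be compiled, can one learn to reason about it?

We answer this question positively, in quasipolynomial time, for structured circuits and worlds described by clauses of bounded length. The agent learns the short rules that hold in the world and draws only local inferences from them. The existence of a small circuit, of unknown shape, makes this procedure complete.

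### 1.1. Overview of the Paper

We describe compilable worlds by *tree networks* with s hidden states. These include the circuit languages above, DNF formulas, and formulas of small treewidth with hidden variables. For every fixed k we show:

—Let W be a k-CNF that has a tree network with s states. There is an exact Learning to Reason algorithm for **all CNF queries** that makes n^{O(log^{k−1} s)} mistakes and spends time n^{O(log^k(ns))} on each query clause. It uses no membership queries and is not told the tree. For OBDDs of constant width, in an unknown order, both bounds are polynomial.

—Let W be **any** world with such a network. The same bounds hold for all queries on which W agrees with its k-CNF least upper bound. These worlds include all short DNF formulas, for which we know of no quasipolynomial Learning to Classify algorithm.

Both results rest on a structural statement, Theorem 4.1, which is our main contribution. It says that short rules and local inference suffice to derive every consequence of the least upper bound. We then give two unconditional limits on this kind of inference:

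—In Theorem 4.1, the exponent k cannot be replaced by o(k).

—The theorem fails for DNNF circuits that do not follow a single tree, even when k = 3.

### 1.2. Comparison with Related Work

The closest result is Theorem 6.4.1 of Khardon and Roth [1997], which treats worlds having both a short CNF and a short DNF. It runs in polynomial time and allows long clauses in the CNF, so our result does not formally contain it. We remove its restriction on the queries and replace the DNF by an exponentially more succinct representation.

OBDDs can be learned with membership and equivalence queries when the variable order is given [Gavaldà and Guijarro 1995], by adapting the algorithm of Angluin [1987]. This method needs both the order and determinism. Finding a good order is itself hard [Sieling 2002]. We know of no earlier 2^{n^{o(1)}}-time algorithm for our problem, even for 3-CNF worlds with polynomial size OBDDs.

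Local consistency is known to solve constraint problems of bounded treewidth, and certain generalizations, without finding a decomposition [Dalmau et al. 2002; Chen and Dalmau 2005]. Those results constrain the way the given constraints overlap. Our hypothesis concerns only the set of models. For instance, "at most one variable is true" has a two-state network, although its 2-CNF has a complete constraint graph.

Gwynne and Kullmann [2013] study knowledge bases for which narrow resolution answers all clausal queries. Juba [2013] combines learned short clauses with narrow resolution, under assumptions on the distribution of examples and a promise that a short proof exists. Two negative results frame our theorem. Short rules do not make every world easy: finding a solution of a minimal constraint network is NP-hard [Gottlob 2012]. Also, unit propagation cannot replace our inference: some 3-CNFs with constant-width OBDDs need exponentially many clauses before it becomes refutation complete [Kučera and Savický 2020].

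Our learner is the elimination algorithm of Valiant [1984], and our inference procedure is the standard consistency test. The proof uses the decomposition of structured circuits into products (see Bova et al. [2016]). It also uses the idea of repeatedly discarding a fraction of the candidates, as in Ehrenfeucht and Haussler [1989] and Yannakakis [1991]. Conditioning a local solution in order to decouple its parts is familiar from the rounding of relaxation hierarchies [Barak et al. 2011]. What is new is the completeness theorem, together with a way of carrying out such conditioning recursively so that the loss is exponential only in k.

Section 2 gives the definitions. Section 3 presents the algorithm and analyzes a simple case. Section 4 proves the main theorem, and Section 5 derives the Learning to Reason results. Section 6 proves the limitations.

## 2. Preliminaries

Let X be a set of n ≥ 2 Boolean variables. We identify a Boolean function with its set of models. A *partial assignment* is a set of variable–value pairs with at most one pair per variable. There are at most (2n+1)^t partial assignments of size at most t.

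A partial assignment e *meets* a set D ⊆ {0,1}^X if some member of D extends it. Otherwise e *misses* D, and we call it a *nogood* of D. Nogoods are exactly the falsifying assignments of implied clauses, so we treat a set of nogoods as a CNF formula. We ignore tautological clauses.

Let N_t(W) be the set of nogoods of W of size at most t. Let W^{(k)} be the set of total assignments that contain no member of N_k(W). This is the *k-CNF least upper bound* of W. We always have W ⊆ W^{(k)}, with equality exactly when W has a k-CNF.

### 2.1. Reasoning

*Definition 2.1.1.* A *w-strategy* is a nonempty family P of partial assignments of size at most w such that:

1. Every subset of a member of P is in P.
2. If π ∈ P and |π| < w, then for every variable y there is a value b with π ∪ {y=b} ∈ P.

*Definition 2.1.2.* Let KB be a set of partial assignments, regarded as nogoods, and let c be a clause with falsifying assignment ρ. We write KB ⊢_w c if there is no w-strategy all of whose members are compatible with ρ and contain no member of KB.

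The length of c is unrestricted. This form of inference corresponds to resolution of width about w [Atserias and Dalmau 2008].

LEMMA 2.1.3. *If KB ⊢_w c, then KB ⊨ c. The relation KB ⊢_w c can be decided in time polynomial in |KB| and (2n+1)^w.*

PROOF. If x satisfies KB and falsifies c, its subsets of size at most w form a strategy of the excluded kind.

To decide the relation, start with all partial assignments of size at most w that are compatible with ρ and contain no member of KB. Repeatedly delete any member that violates (1) or (2). No member of a suitable strategy is ever deleted, and a nonempty remainder is itself a suitable strategy. □

### 2.2. The Learning Interface

We use two of the interfaces of Khardon and Roth [1997].

*Definition 2.2.1.* The *reasoning oracle* RQ presents an arbitrary CNF query α. The agent states whether W ⊨ α and is told whether it was right. After a wrong "yes" it receives a model of W that falsifies α.

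*Definition 2.2.2.* The *equivalence oracle* EQ takes a CNF formula and either confirms that it is equivalent to W or returns an assignment on which the two differ.

With RQ we bound the number of mistakes over an arbitrary infinite sequence of queries. With EQ the agent has a learning period, after which it must answer every query correctly. The original definitions require polynomial bounds; we state all bounds explicitly.

### 2.3. Compilable Worlds

*Definition 2.3.1.* A *tree network with s states* consists of a tree T of maximum degree three, with the variables placed at distinct leaves. Each edge has at most s possible states. Each node has a constraint on the states of its incident edges and on its variable, if it has one. An assignment is a model of the network if some choice of edge states satisfies every constraint.

The states are hidden from the agent, and a model may admit many choices of states. We assume s ≥ 2.

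A *nondeterministic OBDD of width s* is a graph with layers 0,…,n of at most s nodes each. Edges into layer i are labeled by values of the ith variable in some fixed order. Its models are the labels of paths from a start node in layer 0 to an accepting node in layer n.

A *structured DNNF* is a circuit of OR gates and binary AND gates over literals and constants, together with a rooted binary tree whose leaves are the variables. For each AND gate there is a tree node whose two subtrees contain, respectively, the variables of its two inputs. OBDDs and SDDs are special cases.

LEMMA 2.3.2. *Each of the following has a tree network with O(s) states: a DNF with s terms; a nondeterministic OBDD of width s; a structured DNNF with s gates; and the projection onto X of a CNF of primal treewidth at most log₂ s.*

PROOF. For a DNF, let all edges carry the index of one term. For an OBDD, use a path whose edges carry the nodes of successive layers, and attach a leaf for each variable. For small treewidth, take a tree decomposition of degree at most three, let edges carry assignments to shared variables, and attach a leaf for each variable of X.

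For a structured DNNF, use its own tree. A state of the edge above v is either *true* or a gate whose variables lie below v. At an internal node, require that the conjunction of the two lower states imply the upper state. At the root, the upper state is the output gate. At a leaf, require that the variable satisfy the state. Every model of this network satisfies the circuit.

Conversely, let x satisfy the circuit, and choose states from the top down. Suppose the state above an internal node v is a gate g that is true at x. If the variables of g lie below one child, use g there and *true* at the other child. Otherwise, if g is an OR gate, continue with a true input. If g is an AND gate with a variable-free input, continue with its other input. In the remaining case the inputs of g lie below different children of v, and we use these inputs. □

We need only the following two properties of tree networks.

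LEMMA 2.3.3. *Let D have a network with s states on a tree T.*

*(i) For each edge f, the set D is a union of at most s pieces D_q, each having a network with s states on T. If e₁ and e₂ assign variables on opposite sides of f and both meet D_q, then e₁ ∪ e₂ meets D_q.*

*(ii) For every Y ⊆ X with |Y| ≥ 2, some edge has at most 2|Y|/3 variables of Y on each side.*

PROOF. For (i), obtain D_q by fixing the state of f to q. The two sides of the network are then independent.

If (ii) fails, direct every edge toward the side with more than 2|Y|/3 variables of Y. Some node is a sink. It cannot be a leaf, since a leaf holds at most one variable. It cannot be internal, since each of its at most three branches would hold fewer than |Y|/3 variables of Y. □

## 3. Learning to Reason with Short Rules

### 3.1. The Algorithm

The agent believes every short rule that it has not seen violated. The algorithm, shown in Figure 1, has parameters t ≤ w.

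```
Algorithm Short-Rules(t, w)

1. KB ← all partial assignments of size at most t.
2. Receive a query α from RQ.
3. Answer "yes" if KB ⊢_w c for every clause c of α,
   and "no" otherwise.
4. If a counterexample x is returned,
   remove from KB every subset of x.
5. Go to 2.
```

FIG. 1. The algorithm *Short-Rules*.

*Definition 3.1.1.* The pair (t,w) is *k-sufficient* for W if N_t(W) ⊢_w c for every clause c implied by W^{(k)}.

LEMMA 3.1.2. *Short-Rules spends time n^{O(w)} per query clause, and wrongly answers "yes" at most (2n+1)^t times. If (t,w) is k-sufficient for W, it answers "yes" whenever W^{(k)} ⊨ α.*

PROOF. The time bound follows from Lemma 2.1.3. After a wrong "yes", the counterexample falsifies a clause implied by KB. It therefore contains a member of KB, and KB shrinks.

Only subsets of models of W are removed, so KB always contains N_t(W). Adding nogoods preserves derivability, which proves the last claim. □

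It remains to find small sufficient pairs. We do so by proving the following rounding property.

> **(R)** If P is a w-strategy whose members of size at most t all meet W, then there is an x ∈ W^{(k)} all of whose one-element subsets belong to P.

Property (R) implies k-sufficiency. Suppose c is not derivable from N_t(W), and let P be a strategy that shows this. The members of P are compatible with the assignment falsifying c. The assignment x supplied by (R) therefore falsifies c, so W^{(k)} does not imply c.

### 3.2. A Sweeping Approach

We first consider a case in which x can be built one variable at a time.

THEOREM 3.2.1. *If W has a nondeterministic OBDD of width s, in any order, then (k, k²2^s+1) is k-sufficient for W.*

PROOF. We prove (R), visiting the variables in the order of the diagram. At stage i, the *profile* of a partial assignment e to the first i variables consists of |e| and the set of nodes in layer i reachable by paths compatible with e.

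We maintain an assignment a to the first i variables and a subset π ⊆ a, with π ∈ P and |π| ≤ k²2^s. The invariant is that every subset of a of size at most k has the same profile as some subset of π.

Extend π within P to the next variable, and give that variable the same value in a. Equal profiles remain equal when both assignments receive this value, and also when both leave the variable unassigned. Thus the invariant is preserved. There are at most k2^s profiles with size between 1 and k. Keeping one representative of each restores the bound on |π|.

At stage n, the profile of an assignment determines whether it meets W. Every subset of a of size at most k therefore meets W. Hence a ∈ W^{(k)}, and each of its values came from P. □

This argument is useless for diagrams of polynomial width. It remembers enough variables to represent every set of states, which is exponential in s. We next reduce the dependence to a power of log s.

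## 4. Short Rules Suffice

THEOREM 4.1. *Let W have a tree network with s states, and let k ≥ 1. Put*

$$L=\lceil k^2(1+\ln s)\rceil,\qquad d=\lceil \log_{3/2} n\rceil,\qquad t=L^{k-1},\qquad w=(L+d)^k .$$

*Then (t,w) is k-sufficient for W.*

The length t of the required rules does not depend on n.

Throughout this section, fix the tree T and a w-strategy P whose members of size at most t meet W. We prove (R) by splitting the variables recursively. Whenever a nogood is split, one of the two sides becomes responsible for avoiding its own part.

If the hidden state at the cut were known, it would tell us which side to choose. But P says nothing about hidden states, and a few visible variables need not determine one. We therefore let a distribution over states make the choice.

### 4.1. Committees

*Definition 4.1.1.* A *committee* is a probability distribution μ on subsets of {0,1}^X that have networks with s states on T. The empty set is allowed. For a partial assignment e, write

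$$\operatorname{miss}_\mu(e)=\Pr_{D\sim\mu}[\,e\text{ misses }D\,].$$

The committee *rejects* a nonempty e if miss_μ(e) ≥ |e|/k.

*Definition 4.1.2.* Let 1 ≤ j ≤ k and π ∈ P. A committee μ is *j-stable at π* if

$$\operatorname{miss}_\mu(e)\le \frac{k-j}{k^2}\qquad\text{whenever } |e|\le L^{j-1}\text{ and }\pi\cup e\in P .$$

Since P is closed under subsets, a committee that is j-stable at π is also j-stable at every extension of π in P. By our hypothesis on P, the committee concentrated on W is k-stable at the empty assignment.

### 4.2. Splitting a Committee

LEMMA 4.2.1. *Let μ be j-stable at π, where j ≥ 2, and let f be an edge of T. There are an extension π′ ∈ P of π, with |π′| ≤ |π| + L^{j−1}, and a committee μ′ that is (j−1)-stable at π′, such that*

$$\operatorname{miss}_{\mu'}(e_1)+\operatorname{miss}_{\mu'}(e_2)\ \ge\ \operatorname{miss}_\mu(e_1\cup e_2)\tag{1}$$

*whenever e₁ and e₂ assign variables on opposite sides of f.*

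PROOF. For every D in the support of μ, fix pieces D_q as in Lemma 2.3.3(i). For a partial assignment σ, let m_D(σ) be the number of indices q such that σ meets D_q.

Define a committee μ_σ as follows. Draw D from μ. If m_D(σ) = 0, output the empty set. Otherwise output D_q, with q uniform among the m_D(σ) indices just counted.

If e₁ ∪ e₂ misses D, then it misses the output. By Lemma 2.3.3(i), either e₁ or e₂ misses the output. Thus every μ_σ satisfies (1), and it remains to choose σ so as to obtain stability.

Start with σ = ∅. As long as μ_σ is not (j−1)-stable at π ∪ σ, choose an e with

$$|e|\le L^{j-2},\qquad \pi\cup\sigma\cup e\in P,\qquad \operatorname{miss}_{\mu_\sigma}(e)>\frac{k-j+1}{k^2},\tag{2}$$

and replace σ by σ ∪ e. We always have π ∪ σ ∈ P. We claim that there are fewer than L rounds.

Let H(m) = 1 + 1/2 + ⋯ + 1/m, with H(0) = 0, and put

$$\Phi(\sigma)=\mathbb E_{D\sim\mu}\,H(m_D(\sigma)).$$

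Then 0 ≤ Φ(σ) ≤ 1 + ln s ≤ L/k².

Consider any of the first L rounds. At its start, |σ| ≤ L^{j−1}. The j-stability of μ gives

$$\Pr_{D\sim\mu}[m_D(\sigma)=0]=\operatorname{miss}_\mu(\sigma)\le\frac{k-j}{k^2}.\tag{3}$$

Let φ_D be the fraction of the m_D(σ) counted pieces that e misses, with φ_D = 0 if there are none. Then

$$\operatorname{miss}_{\mu_\sigma}(e)=\Pr[m_D(\sigma)=0]+\mathbb E\,\varphi_D .$$

By (2) and (3), E φ_D > 1/k².

A piece missed by e is also missed by σ ∪ e, so m_D(σ ∪ e) ≤ (1−φ_D)m_D(σ). For integers 0 ≤ m′ ≤ m with m > 0, we have H(m) − H(m′) ≥ (m−m′)/m. The round therefore decreases Φ by at least E φ_D > 1/k².

After L rounds Φ would be negative, which proves the claim. For the final σ, take π′ = π ∪ σ and μ′ = μ_σ. □

### 4.3. Constructing a Model

Each application of Lemma 4.2.1 loses a factor L in the size of the assignments covered by stability. We cannot afford this loss at every level of the recursion. Instead we keep the old committee alongside the new one, and move a nogood to the new committee only when that nogood is actually split. Each split shortens it, so it is moved at most k−1 times.

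PROOF OF THEOREM 4.1. Using Lemma 2.3.3(ii), split X recursively along edges of T until single variables remain. This recursion has depth at most d.

A *task of rank j* for a set Y ⊆ X at π ∈ P is a pair (μ,N) such that:

- μ is j-stable at π;
- N is a set of nonempty partial assignments to Y, each of size at most j and each rejected by μ.

An assignment to Y *solves* the task if it contains no member of N. Define

$$B_i=\sum_{j=2}^{k}\binom{i}{k-j+1}L^{j-1}.$$

Then B₀ = 0. For i ≤ d we have B_i ≤ Σ_{j=2}^k d^{k−j+1}L^{j−1} < w. Pascal's identity gives

$$B_{i+1}-B_i=\sum_{j=2}^{k}\binom{i}{k-j}L^{j-1}.\tag{4}$$

*Claim.* Let Y occur at depth i of the recursion, and let π ∈ P have size at most B_i. Suppose we are given, for each 1 ≤ j ≤ k, at most $\binom{i}{k-j}$ tasks of rank j for Y at π. Then some assignment to Y solves all these tasks and has all its one-element subsets in P.

We prove the claim by induction on |Y|.

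Suppose Y = {y}. Since |π| < w, there is a value b with π ∪ {y=b} ∈ P. For every given task (μ,N), stability yields

$$\operatorname{miss}_\mu(\{y=b\})\le\frac{k-1}{k^2}<\frac1k .$$

Thus μ does not reject {y=b}, so this assignment is not in N. It solves all the tasks.

Now suppose that the edge f splits Y into Y₁ and Y₂. Apply Lemma 4.2.1 successively to the committees of all tasks of rank at least two, extending the current member of P each time. This is legitimate because stability persists under extension. Let π* be the final extension. All the old and new committees have their stated stability at π*, and (4) gives |π*| ≤ B_{i+1}.

For each task (μ,N) of rank j, give each side a task of rank j with committee μ. If j ≥ 2, also give each side a task of rank j−1 with the new committee μ′. Distribute each e ∈ N as follows.

- If e lies within one side, put it in that side's task with committee μ.
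- Otherwise e = e₁ ∪ e₂, with nonempty parts in Y₁ and Y₂. Then j ≥ 2, and both parts have size at most j−1. By (1),

  $$\operatorname{miss}_{\mu'}(e_1)+\operatorname{miss}_{\mu'}(e_2)\ge \frac{|e_1|}{k}+\frac{|e_2|}{k}.$$

  Hence μ′ rejects at least one part. Put that part in its side's task with committee μ′.

Each side now has at most

$$\binom{i}{k-j}+\binom{i}{k-j-1}=\binom{i+1}{k-j}$$

tasks of rank j. Apply the induction hypothesis separately to Y₁ and Y₂, starting from π* in both cases. For every original e, the resulting assignments avoid either e itself or one of its parts. Their union therefore solves all the original tasks. This proves the claim.

Finally, apply the claim to X, with π = ∅ and a single task of rank k. Its committee is concentrated on W, and its set of nogoods is N_k(W). These nogoods are nonempty, since ∅ ∈ P meets W. Each misses W with probability one and is therefore rejected. The resulting assignment lies in W^{(k)} and establishes (R). □

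The proof does not use the fact that variables have two values. The theorem holds with the same t and w for constraints of arity k over arbitrary finite domains.

## 5. Learning to Reason about Compilable Worlds

In this section k is fixed, and constants in the O-notation may depend on it.

### 5.1. Learning to Reason without Compiling

THEOREM 5.1.1. *Consider the worlds that have both a k-CNF and a tree network with s states, together with arbitrary CNF queries.*

*(i) Using RQ alone, Short-Rules makes at most n^{O(log^{k−1} s)} mistakes and spends time n^{O(log^k(ns))} per query clause.*

*(ii) Using EQ alone, a learning period of length n^{O(log^{k−1} s)} suffices to answer every subsequent query correctly, with the same time per clause.*

*(iii) For worlds with nondeterministic OBDDs of constant width, in any order, all these bounds can be made polynomial.*

PROOF. Take t and w from Theorem 4.1. Since W = W^{(k)}, Lemma 3.1.2 shows that the algorithm never wrongly answers "no". The same lemma gives the bounds in (i).

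For (ii), initialize KB as before and repeatedly submit it to EQ. Since t ≥ k and KB ⊇ N_t(W), every model of KB is a model of W. Every counterexample is therefore a model of W that contains a member of KB. Remove its subsets from KB. After at most (2n+1)^t such steps, KB is equivalent to W and still contains N_t(W). The test in line 3 is now sound by Lemma 2.1.3 and complete by Theorem 4.1.

For (iii), use the parameters of Theorem 3.2.1. □

The agent need not even know k or s. With RQ it can start from t = w = 1, and restart with both parameters increased by one after each wrong "no". They never exceed the value of w in Theorem 4.1. The number of mistakes and the time per clause are then both n^{O(log^k(ns))}.

Interaction with the world is essential, for the reason identified by Khardon and Roth. A 3-CNF with at most one model has a trivial tree network. A quasipolynomial reasoner given only the formula would decide satisfiability for such formulas, placing NP in randomized quasipolynomial time [Valiant and Vazirani 1986].

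Checking queries against stored models does not suffice either. For each model of W, some clause is falsified by that model alone. Such a reasoner would have to store every model.

### 5.2. Learning to Reason without Learning to Classify

THEOREM 5.2.1. *Let W be any world with a tree network with s states. The bounds of Theorem 5.1.1(i) hold on every sequence of CNF queries α each of which satisfies either W^{(k)} ⊨ α or W ⊭ α.*

PROOF. By Theorem 4.1 and Lemma 3.1.2, queries of the first kind are always answered correctly. Mistakes on queries of the second kind are wrong "yes" answers, of which there are at most (2n+1)^t. □

The agent thus accepts every consequence of the world's rules of length at most k, however long the consequence is. It accepts false statements only quasipolynomially many times. It need not learn to recognize the models of W in order to do so.

## 6. Limitations of Short Rules

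The results in this section concern the inference ⊢_w. They are not lower bounds for all Learning to Reason algorithms. Both use the following consequence of the resolution width bounds of Ben-Sasson and Wigderson [2001] and the characterization of width by Atserias and Dalmau [2008].

FACT 6.1. *For every integer u ≥ 1 there is an unsatisfiable 3-CNF with O(u) clauses that has a u-strategy none of whose members falsifies a clause.*

We first show that the exponent in Theorem 4.1 must be linear in k.

THEOREM 6.2. *Fix h ≥ 1 and let k = 3h+1. For every r ≥ 2 there is a world with n = r^{O(1)} variables and a tree network with s = r^{O(r)} states, for which no pair (t,w) with w < r^h is k-sufficient. In particular, w must be Ω((log(ns)/log log(ns))^h).*

PROOF. Take a formula F and a strategy Q from Fact 6.1, with u = r^h + 3r. Let m = O(r^h) be the number of clauses of F. Form a complete m-ary tree of height h. Give each internal node its own copy of F, and associate the m clauses of that copy with its m children. Give each leaf ℓ a variable y_ℓ.

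An assignment belongs to W if one can mark at most r−1 children of each internal node so that:

- the clause associated with each marked node is satisfied;
- every leaf ℓ with y_ℓ = 0 is marked or has a marked ancestor.

There are O(m^h) variables. A nondeterministic OBDD can read them in depth-first order. On entering an internal node it guesses the marked children, and checks their clauses using one bit per clause. It retains only the marked sets along the current root path. Its width is at most (m+1)^{rh}2^r = r^{O(r)}.

For each leaf ℓ, the disjunction of y_ℓ with the h clauses on its root path holds in W and has length at most k. These clauses imply c = ⋁_ℓ y_ℓ. Indeed, since F is unsatisfiable, any assignment lets us walk from the root to a leaf through falsified clauses. Thus W^{(k)} ⊨ c.

Fix w < r^h. Let P consist of the partial assignments of size at most w that give only the value 0 to the y variables, and whose restriction to each copy of F lies in Q. This is a w-strategy compatible with the assignment falsifying c. It remains to show that every π ∈ P meets W.

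Any set of fewer than r^h leaves can be covered by marking at most r−1 children per node. To see this, mark those children of the root that have at least r^{h−1} of the leaves below them, and recurse in the other children. At height zero no leaves remain to be covered.

Apply this marking to the leaves assigned by π. On each copy of F, extend π within Q to the variables of the marked clauses. This involves at most w + 3r ≤ u variables, and it satisfies those clauses. Set the remaining y variables to 1 and all other variables arbitrarily. The result is a model of W. □

A general DNNF requires only that the inputs of each AND gate have disjoint sets of variables. Different parts of the circuit may then follow different trees.

THEOREM 6.3. *For every r ≥ 1 there is a 3-CNF world with O(r²) variables and a DNNF of size O(r³), for which no pair (t,w) with w ≤ r is 3-sufficient.*

PROOF. Take F and Q from Fact 6.1, with u = r. For each occurrence of a variable z in F, introduce a chain z = z₀, z₁, …, z_{r+1} of fresh copies, and replace the occurrence by z_{r+1}. Introduce switches y₁,…,y_{r+1}, shared by all chains. Require that at most one switch be true, and that z_{i−1} = z_i in every chain unless y_i is true. Together with the rewritten clauses of F, these constraints form a 3-CNF W with O(r²) variables.

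Since F is unsatisfiable, W implies c = ⋁_i y_i. Once a true switch is chosen, every chain is cut and the other variables fall into independent blocks. A block consists either of an original variable with its initial chain segments, or of the final chain segments belonging to one clause. Each block has at most seven models. Each choice of switch therefore has a DNNF of size O(r²), and W has one of size O(r³).

Let P consist of the partial assignments of size at most w that give switches only the value 0, and give each other variable the value of its original under one member of Q. This is a w-strategy compatible with the assignment falsifying c.

Every π ∈ P leaves some switch unassigned. Make that switch true and the others false. The values in π are constant along each chain, agree among copies of the same variable, and come from an assignment that falsifies no clause of F. Hence every block can be completed, and π meets W. Thus c is not derivable. □

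## 7. Conclusions

For worlds governed by clauses of bounded length, the existence of a small structured circuit is enough for an agent to learn exact reasoning in quasipolynomial time. The agent keeps only short rules about the visible variables. The variable order, the tree and the hidden states appear only in the analysis.

We have not obtained polynomial time in general, nor treated arbitrary CNF worlds or arbitrary DNNF. Theorem 6.2 concerns least upper bounds, so it leaves open whether the exponent can be made independent of k when W is itself a k-CNF. Theorem 6.3 shows that an extension to arbitrary DNNF would need a richer knowledge representation than short rules.
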